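# Maximizing before summing: the cost of the MPE for a subset of variables in belief networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The most probable explanation (MPE) of a subset of the variables of a belief network is found by maximizing over that subset and summing over the rest. Elimination algorithms do the sums first, which can take exponential time even when only one binary variable is summed. We give an exact algorithm that can follow any elimination tree. Suppose that the variables have a bounded number of states, the given tree has logarithmic height, and each branch has a bounded number of summed variables. Then the algorithm takes polynomial time, and each further explanation takes a near-linear number of arithmetic operations.

We also determine the cost in two settings. For binary networks of size $I$ and treedepth $t$, time $I^{2^{t^2/2+O(t)}}$ suffices, and $I^{2^{t^2/2-O(t)}}$ is necessary under the exponential time hypothesis. For one summed variable with $K$ states and a forest of $d$-state query variables, with $K$ fixed and $d$ a fixed power of two, the best exponent under the strong exponential time hypothesis is $(1+o(1))(K-1)\log_2 d$ as $d$ grows.

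## 1 Introduction

An explanation of the evidence in a belief network often concerns only some of the unobserved variables. Call these the *query* variables $\Phi$, and call the others the *summed* variables $\Sigma$. The MPE of $\Phi$, also known as marginal MAP, is an instantiation of $\Phi$ that has the largest posterior probability once $\Sigma$ is summed out. One example is decoding a hidden Markov model when the speaker is unknown and of no interest.

Exact methods for this problem fall mainly into two groups. The first performs the sums before the maximizations. Li and D'Ambrosio [1] allow a query variable to be eliminated only from a table that contains no summed variable, and later search methods use the same restriction [2, 3]. A summed variable adjacent to $n$ binary query variables then leads to $2^n$ cases, however sparse the rest of the network is. The second group lifts the restriction by passing sets of partial explanations [4, 5], but its worst-case bounds are exponential. Some loss is unavoidable, since the problem is NP-hard on polytrees [2] and on trees [4].

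This paper determines how much it costs to maximize before summing. Let $I$ be the input length and $n$ the number of unobserved variables.

- **Any elimination tree can be used.** The time is polynomial in the size of its search tree when the summed variables on each branch have a bounded number of joint states (Theorem 1). The total number of summed variables is unrestricted. Under the same condition, the next explanation is cheap (Theorem 3).
- **Nested sums are very expensive.** On binary networks of treedepth $t$, the best exponent of $I$ is $2^{t^2/2\pm O(t)}$, with the lower bound assuming the exponential time hypothesis, ETH (Corollary 1 and Theorem 4). The problem is NP-hard already at treedepth $O(\sqrt{\log I})$.
- **One sum moves the width into the exponent.** Fix $K\ge2$ and a power of two $d\ge4$. Let one $K$-state variable be summed, and let the query variables have at most $d$ states and form a forest. Under the strong hypothesis, SETH, the best exponent lies between $(K-1)\log_2 d$ and $(K-1)(\log_2 d+4)+O(1)$ (Theorems 2 and 5). Without the summed variable, linearly many operations suffice.

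Section 2 gives the algorithm, and Section 3 extends it to the $l$ MPEs. Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 The algorithm for finding the MPE of a subset

### 2.1 Pseudo trees

Substituting the evidence turns the tables of the network into nonnegative rational *factors* on the unobserved variables. Each of these variables has between 2 and $d$ states. For an instantiation $x$ of $\Phi$, let $Z(x)$ be the product of the factors, summed over $\Sigma$. We want to maximize $Z$.

Two variables are adjacent if they occur in a common factor. A *pseudo tree* [6] is a rooted forest on the unobserved variables in which the variables of each factor lie on one branch. Every elimination order defines one. Its height is the number of nodes on a longest branch, and the least possible height is the *treedepth*. Query and summed variables may be interleaved arbitrarily.

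A summed variable has *rank* $j$ if it has $j-1$ summed proper ancestors. We use three parameters.

- The *summed depth* $h$ is the largest rank.
- $K_j$ is the largest number of joint states of a variable of rank $j$ and its summed ancestors.
- The *search size* $S$ counts the pairs consisting of a variable $v$ and an instantiation of the query variables on the path from the root to $v$, inclusive. For height $t$ we have $S\le nd^t$.

We may assume that all factor entries are positive integers. First clear denominators. Then replace each entry $e$ by $\Lambda e+1$, where $\Lambda$ has polynomially many bits and exceeds $\max_x\sum_\Sigma\prod(e+1)$. With $m$ factors, the new value of $Z$ lies in $[\Lambda^mZ,\Lambda^m(Z+1))$, so all strict inequalities between explanations are preserved.

Let $\Omega=2^{I^{O(1)}}$ bound the new $Z$. Distinct values of $\ln Z$ differ by at least $1/\Omega$. We will round logarithms to within
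$$\delta=\frac{1}{4(I+1)^2\,\Omega}.$$

### 2.2 Candidate lists

A partial explanation has a vector of log values, with one entry for each state of the summed variables above it. The first lemma shows that we need only keep explanations that are best for some weighted average of these entries.

**Lemma 1** *Let $G(x)$ be a real array indexed by pairs $(c,c')$, for each $x$ in a finite set. Suppose that, for every probability vector $\mu$ on the pairs, a list $\mathcal L$ contains an $x$ for which $\langle\mu,G(x)\rangle$ is within $\theta$ of its maximum. Then for every probability vector $\lambda$ and all positive weights $\alpha$, the list contains an $x$ for which $\psi(G(x))$ is within $\theta$ of its maximum, where*
$$\psi(G)=\sum_c\lambda_c\ln\sum_{c'}\alpha(c,c')e^{G(c,c')}.$$

Proof: The function $\psi$ is convex, and its gradient is a probability vector. Let $x^*$ maximize $\psi(G(x))$, and choose $x\in\mathcal L$ for $\mu=\nabla\psi(G(x^*))$. Then
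$$\psi(G(x))\ge\psi(G(x^*))+\langle\mu,G(x)-G(x^*)\rangle\ge\psi(G(x^*))-\theta.\qquad\square$$

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^K$, and put $D=K-1$. A point of a finite set $P\subset\mathbb R^K$ is *exposed* if it is the unique maximizer of $\langle\lambda,\cdot\rangle$ for some $\lambda\in\Delta$. Write $\mathrm{ex}(P)$ for the number of exposed points. The vectors $\lambda$ with a unique maximizer are dense in $\Delta$, so every $\lambda\in\Delta$ has an exposed maximizer.

Clearly $\mathrm{ex}(P\cup Q)\le\mathrm{ex}(P)+\mathrm{ex}(Q)$. For Minkowski sums $P+Q=\{p+q:p\in P,\ q\in Q\}$ we use a version of an inequality of Weibel [7].

**Lemma 2** *For finite nonempty sets $P_1,\dots,P_m$,*
$$\mathrm{ex}(P_1+\dots+P_m)\le\sum_{|J|=\min(m,D)}\mathrm{ex}\Big(\sum_{i\in J}P_i\Big).$$

Proof: An exposed point $y$ of the sum has a unique decomposition $\sum y_i$, and its terms are exposed by a common $\lambda$. Put
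$$C_i(y_i)=\{\lambda\in\Delta:\langle\lambda,y_i-y'\rangle\ge\tau\text{ for all }y'\in P_i\setminus\{y_i\}\}.$$
Choose one $\tau>0$ so small that these sets have a common point for every exposed $y$. Let $\lambda^*$ be their lexicographically least common point.

The points of $\Delta$ that precede $\lambda^*$ form a convex set $H$, disjoint from $\bigcap_i C_i(y_i)$. By Helly's theorem, at most $D+1$ of the sets $H,C_1(y_1),\dots,C_m(y_m)$ already have empty intersection. One of them must be $H$. Hence $\lambda^*$ is the least point of $\bigcap_{i\in J}C_i(y_i)$ for some $J$ of size $\min(m,D)$.

The point $\sum_{i\in J}y_i$ is exposed in the partial sum. Together with $J$ it determines $\lambda^*$, and $\lambda^*$ determines $y$. This gives the required injection. □

Fix an integer $\kappa\ge1$. Singletons have *level* 0. A set has level $L+1$ if it is a union of at most $\kappa$ sets, each a translate of a sum of at most three sets of level $L$. A set of level $L$ also has every higher level.

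**Lemma 3** *A sum of $m$ sets of level $L$ has at most $m^D(7\kappa)^{DL}$ exposed points.*

Proof: Let $B_L$ be the maximum for a sum of at most $D$ sets of level $L$, so that $B_0=1$. Sums distribute over unions. Thus a sum of at most $D$ sets of level $L+1$ is a union of at most $\kappa^D$ translates of sums of at most $3D$ sets of level $L$. By Lemma 2,
$$B_{L+1}\le\kappa^D\binom{3D}{D}B_L\le(7\kappa)^DB_L.$$
A last application of Lemma 2 handles $m$ summands. □

We describe sets by circuits whose leaves are rational vectors and whose gates are unions and Minkowski sums. The output is taken to be a union gate, possibly with one input. A *formula* is a circuit that is a tree.

**Lemma 4** *Suppose that a circuit has $m$ union gates, each computing a set of level $L$. Put $B=m^D(7\kappa)^{DL}$. We can list at most $B$ points of the output set, including all exposed points, together with the choices that produce them. The time is $B$ times a polynomial in the length of the circuit. For any formula with $s$ leaves, we can take $B=s^{8D}$.*

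Proof: Process the union gates $u_1,\dots,u_m$ in topological order. At stage $i$, keep all tuples $(y_1,\dots,y_i)$ that are the unique maximizers at $u_1,\dots,u_i$ for a common $\lambda$. They correspond to the exposed points of the sum of these $i$ sets, so there are at most $B$.

Given a tuple, each input of $u_{i+1}$ yields one vector, obtained by adding leaves and earlier entries of the tuple. Try each such vector as $y_{i+1}$. By induction over the gates, the extended tuple should be kept exactly when some $\lambda\in\Delta$ makes each $y_j$ strictly better than every different vector offered to $u_j$. This is a linear program of polynomial size. Every exposed point of the output occurs in a final tuple, because its exposing vector can be perturbed to remove all ties.

For a formula, make the gates binary, so that $m\le s$. We use Brent's balancing argument [8]. If $s\ge2$, there is a subformula $Q$ with between $s/3$ and $2s/3$ leaves. Distributing along the path from $Q$ to the root writes the formula as $(Q+A)\cup A'$. Here $A$ and $A'$, if present, have at most $2s/3$ leaves each. So with $\kappa=2$, every gate computes a set of level at most $\log_{3/2}s$. Finally, $s^D14^{D\log_{3/2}s}\le s^{8D}$. □

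### 2.3 The algorithm

Add a root above the pseudo tree. It has one state and counts as a summed variable of rank 0. Assign each factor to its lowest variable, and let $f_v$ be the product of the factors assigned to $v$. Let $T_v$ be the subtree at $v$. A *context* $a$ of $v$ instantiates the query variables strictly above $v$.

Let $v$ be summed, and let $x$ instantiate the query variables of $T_v$. Multiply the $f_u$ for $u\in T_v$, sum out the summed variables strictly below $v$, and take the logarithm. This gives an array $G_v(a,x)(c,c')$, where $c$ is a joint state of the summed proper ancestors of $v$ and $c'$ is a state of $v$. Put
$$L_v(a,x)(c)=\ln\sum_{c'}e^{G_v(a,x)(c,c')}.$$

The algorithm visits the summed variables from the bottom up. For each such $v$ and each context $a$, it does the following.

1. Form the Minkowski sum of the leaf $\ln f_v$ and the expressions for the children of $v$. All vectors are indexed by the pairs $(c,c')$.
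2. The expression for a query variable $u$ is a union over its states. Each term is the sum of the leaf $\ln f_u$ and the expressions for the children of $u$, in the extended context.
3. The expression for a summed variable $u$ in context $a'$ is the union of the leaves $L_u(a',x)$, for $x$ in the stored list $\mathcal L(u,a')$. The expansion stops there.
4. Round the leaves to within $\delta$, apply Lemma 4, and store the resulting instantiations as $\mathcal L(v,a)$.

The list at the added root has one member, which is returned.

For example, take a binary summed variable with $n$ binary query children. Its formula is a sum of $n$ two-point sets. As $\lambda$ crosses the simplex, each child changes its best state at most once. So $n+1$ candidates replace a table of $2^n$ entries.

### 2.4 Analysis of the algorithm

**Theorem 1** *Given a pseudo tree, the MPE of $\Phi$ can be found exactly in time $(SI)^{O(E)}$, where $E=\prod_{j=1}^h 8K_j$ and the implied constant is absolute.*

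Proof: Let $\sigma(v)$ count the summed variables of $T_v$. We claim that, for every $\mu$, the list $\mathcal L(v,a)$ contains an $x$ for which $\langle\mu,G_v(a,x)\rangle$ is within $2\delta(n+1)\sigma(v)$ of its maximum.

Take a maximizer. For each summed variable $u$ reached in step 3, replace its part in $T_u$ by the best member of the appropriate list at $u$. By induction and Lemma 1, this loses at most $2\delta(n+1)\sigma(u)$. The resulting instantiation is represented in the formula. Every point of the formula is a sum of at most $n+1$ leaves, so rounding loses at most another $2\delta(n+1)$. This proves the claim.

At the root, $G_v=\ln Z$ and the loss is less than $1/\Omega$. The answer is therefore exact.

Let $M_j$ bound the lists at rank $j$, with $M_{h+1}=1$. The search size is now at most $2S$. A formula at rank $j$ has at most $2SM_{j+1}$ leaves, so Lemma 4 gives
$$2SM_j\le(2SM_{j+1})^{8K_j}.$$
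Thus all lists and formulas have size at most $(2S)^E$. There are at most $2S$ formulas. Each leaf is computed by exact summation along the tree, followed by a logarithm to polynomial precision. The time bound follows. □

**Corollary 1** *(a) For bounded $d$ and $h$, and a given pseudo tree of height $O(\log n)$, the MPE of $\Phi$ can be found in polynomial time. (b) For binary networks of treedepth $t$ and any $\Phi$, it can be found in time $I^{2^{t^2/2+O(t)}}$.*

Proof: In (a), $S$ is polynomial and $E$ is bounded. In (b), trying all roots recursively finds a pseudo tree of height $t$ in time $n^{O(t)}$. Then $S\le n2^t$ and $K_j\le2^j$, so $E\le2^{t(t+1)/2+3t}$. □

For a single summed variable we obtain a sharper exponent. A bounded number of summed variables can be merged into one.

**Theorem 2** *Fix $K$, $d$ and $w$. Suppose that $\Sigma$ is one variable with $K$ states and that $\Phi$ induces a graph of treewidth at most $w$. Put $\kappa=d^{w+1}$, or $\kappa=d$ if this graph is a forest. Then the MPE of $\Phi$ can be found in time $O(n^{(K-1)(\log_2\kappa+4)}I^{c})$, for an absolute constant $c$.*

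Proof: Find an elimination order of $\Phi$ of width at most $w$ [9]. Run ordinary variable elimination symbolically. Replace each factor entry by its rounded vector of $K$ logarithms, each product by a Minkowski sum, and each maximum by a union. The resulting circuit has $O(n)$ union gates.

Each union gate computes the set of vectors of a subnetwork with some variables fixed. A subnetwork with $n'$ free variables has a separator of at most $w+1$ variables that leaves components of size at most $n'/2$. In a forest, one variable suffices. Merge the two smallest groups of components until at most three groups remain. Each group still has size at most $n'/2$. Taking a union over the states of the separator shows, by induction, that the set has level $\lfloor\log_2n\rfloor+1$.

Lemma 4 therefore lists $O(n^{(K-1)(\log_2\kappa+4)})$ candidates. Rounding loses at most $2\delta I<1/\Omega$, so by Lemma 1 one of them is an MPE. Evaluate $Z$ exactly on each. □

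## 3 Finding the $l$ MPEs of a subset

For ordinary MPE, Li and D'Ambrosio [1] reuse the work done for the first explanation to obtain the next one cheaply. A similar reuse is possible here.

**Theorem 3** *Fix $h$ and $K$. Given a pseudo tree of summed depth at most $h$ with all $K_j\le K$, we can preprocess the network in time $(SI)^{O(1)}$ and then list the instantiations of $\Phi$ in order of nonincreasing probability. Each takes $O(nd\log S)$ arithmetic operations and comparisons on integers of $I^{O(1)}$ bits.*

Proof: Order all variables by a preorder traversal. A *prefix* instantiates the query variables up to and including some query variable $v$. Let $a$ be its restriction to the path to $v$, and let $c$ range over the joint states of the summed ancestors of $v$. For any completion $y$,
$$Z(\text{prefix},y)=\sum_c\alpha(c)R_{v,a}(y)(c).$$
Here $\alpha$ is the product of the $f_u$ up to and including $v$, with the earlier summed non-ancestors of $v$ summed out. The vector $R_{v,a}(y)$ is the product of the later $f_u$, with the later summed variables summed out. It depends on the prefix only through $a$.

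*Preprocessing.* For each of the at most $S$ pairs $(v,a)$, form a network from the later factors. Merge the summed ancestors of $v$ into one root, and hang the later subtrees below it. This pseudo tree has search size at most $S+1$, summed depth at most $h+1$, and at most $K^2$ joint summed states on a branch.

Compute the list at its root as in Section 2.3. The list has size $S^{O(1)}$. By Lemma 1 and the choice of $\delta$, it contains an exactly optimal completion of every prefix that restricts to $a$.

The best member of the list is constant on each face of the arrangement of hyperplanes $\langle\alpha,R_{v,a}(y)-R_{v,a}(y')\rangle=0$. In fixed dimension, point location among $m$ hyperplanes takes $O(\log m)$ operations after polynomial preprocessing [10]. So, given $\alpha$, we find the best completion and its value in $O(\log S)$ operations. We also tabulate every $f_u$ in every context.

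*Enumeration.* We use Lawler's partition [11]. Keep a set of prefixes, initially those of length one, and repeatedly remove the prefix with the best completion $x$. Output $x$. If the removed prefix has length $i$, add all prefixes $(x_1,\dots,x_{j-1},b)$ with $j>i$ and $b\ne x_j$. The retained prefixes always partition the explanations not yet output.

There are at most $nd$ new prefixes, and one traversal along $x$ computes all their vectors $\alpha$. At each step it sums out the variables that cease to be ancestors and multiplies by the next $f_u$. Hence all their values take $O(nd\log S)$ operations.

Represent each new prefix by a pointer to $x$ and the pair $(j,b)$. Sort the new prefixes and put only the best in a binary heap, inserting its successor when it is removed. The heap has size $O(d^n)$, so each heap operation costs $O(n\log d)$. □

## 4 Lower bounds on the exponent

We use two standard hypotheses [12, 13]. ETH implies that, for some $\delta_0>0$, 3-coloring of $N$-vertex graphs has no $O(2^{\delta_0N})$ algorithm. SETH says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables has no $O(2^{(1-\varepsilon)N})$ algorithm.

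### 4.1 Squares from summation

A *separable form* is a sum of integer functions of single query variables. When all factors are close to 1, summation rewards the squares of such forms.

**Lemma 5** *Let $\chi_1,\dots,\chi_r$ be integer functions of the summed variables. Under the uniform distribution, suppose that they have mean zero, are pairwise orthogonal, and have integer second moments $\nu_i$. Let*
$$F(x)=V(x)-\sum_i\nu_iU_i(x)^2,$$
*where $V=\sum_g g$ is a sum of integer tables on query variables and $U_i=\sum_vu_{iv}(x_v)$ is separable. Then there is a belief network in which every MPE of $\Phi$ minimizes $F$.*

*Apart from uniform priors, it has one factor on the variables of each $g$, and one factor for each query variable $v$. The latter involves $v$ and the arguments of those $\chi_i$ for which $u_{iv}\not\equiv0$. The entries have $O(\log B)$ bits, where $B\ge1$ is an integer bound on*
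$$\sum_v\max\Big|\sum_iu_{iv}\chi_i\Big|+\sum_g\max|g|.$$

Proof: Put $\eta=1/(20B^3)$ and $z_v=\eta\sum_iu_{iv}\chi_i$. Use the factors
$$1+z_v+z_v^2/2\qquad\text{and}\qquad1-\eta^2g/2.$$
They lie in $(0,2)$. Make all unobserved variables roots with uniform priors. Realize each factor by an observed binary child whose observed state has probability half that factor.

Let $Y=\sum_iU_i\chi_i$. Then $|Y|\le B$, $\mathbb EY=0$ and $\mathbb EY^2=\sum_i\nu_iU_i^2$. Taylor's formula gives the following three approximations, each with error at most $\eta^3B^3$:
$$\sum_v\ln(1+z_v+z_v^2/2)\approx\eta Y,\qquad\sum_g\ln(1-\eta^2g/2)\approx-\eta^2V/2,\qquad\ln\mathbb Ee^{\eta Y}\approx\eta^2\mathbb EY^2/2.$$
Thus $\ln Z(x)$ equals a constant minus $\eta^2F(x)/2$, up to an error of at most $3\eta^3B^3<\eta^2/4$. Since $F$ is integer valued, a smaller $F$ gives a larger $Z$. □

### 4.2 Nested summed variables

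A binary summed variable of rank $j$ supplies $2^{j-1}$ orthogonal functions, and hence that many squares. One square can force many copies of a number to agree. We will show that the gains from successive ranks multiply.

Fix $h\ge3$. A *system of rank $j$* is a tree of binary summed variables with ranks from $j$ at the root to $h$ at the bottom. Binary query variables hang from the variables of rank $h$. The system has a *penalty* $\Pi=V-\sum_iU_i^2$, where $V$ and all $U_i$ are separable. Each $U_i$ is owned by a summed variable and depends only on query variables below its owner. A variable of rank $j'$ owns at most $2^{j'-1}$ forms.

Put $k_h=2$ and $k_j=2^{j-2}k_{j+1}$.

**Lemma 6** *For $M\ge2$ and $2\le j\le h$, there is a system of rank $j$ with $\Pi\ge0$, and a map $z$ from the zeros of $\Pi$ onto $\{0,\dots,M-1\}^{k_j}$, with the following property. Every integer function of two coordinates of $z(x)$ agrees, on the zeros of $\Pi$, with a separable form.*

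Proof: For $j=h$, use one summed variable and query bits $x_1,\dots,x_{M^2-1}$. Set
$$\Pi=\sum_i(2i-1)x_i-\Big(\sum_ix_i\Big)^2.$$
The first $w$ odd numbers sum to $w^2$. So $\Pi\ge0$, with equality exactly when $x$ consists of $w$ ones followed by zeros, for some $w$. Let $z(x)$ be the two base-$M$ digits of $w$. On these instantiations, any function $\gamma(w)$ equals
$$\gamma(0)+\sum_i(\gamma(i)-\gamma(i-1))x_i.$$

For $j<h$, put $p=2^{j-1}\ge2$. Divide the $k_j$ coordinates into $p$ groups of size $k_{j+1}/2$. Below a new root, place one system of rank $j+1$ for each unordered pair $\{r,r'\}$ of groups. It holds a copy of both groups. Let $\Pi_{\{r,r'\}}$ be its penalty.

Read its copy of group $r$ as an integer in base $M$. This integer and its square are both sums of functions of at most two coordinates. By induction they are given, on the zeros of $\Pi_{\{r,r'\}}$, by separable forms $W_{r,r'}$ and $Q_{r,r'}$. Define
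$$\Pi=\rho^2\sum_{\{r,r'\}}\Pi_{\{r,r'\}}+\sum_{r=1}^p\Big[(p-1)\sum_{r'\ne r}Q_{r,r'}-\Big(\sum_{r'\ne r}W_{r,r'}\Big)^2\Big].$$
Choose the integer $\rho$ so that $\rho^2$ exceeds the absolute value of the second sum for all $x$. The old forms are multiplied by $\rho$, and the root owns the $p$ new forms.

If some old penalty is positive, it is at least 1, so $\Pi>0$. Otherwise each bracket is nonnegative by the Cauchy–Schwarz inequality. It vanishes exactly when the $p-1$ copies of group $r$ agree. The common values define $z(x)$. This map is onto, because the subsystems have disjoint variables. Any two coordinates are held by a common subsystem, which supplies the required forms. □

**Theorem 4** *Assume ETH. There is a $\gamma>0$ such that, for every sufficiently large fixed $t$, the MPE of $\Phi$ cannot be found in time*
$$O\big(I^{\gamma\,2^{(t-3)(t-4)/2}}\big)$$
*on binary networks with a given pseudo tree of height $t$. Unconditionally, the problem is NP-hard on binary networks of treedepth $O(\sqrt{\log I})$. Both statements hold even if no two query variables are adjacent.*

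Proof: Put $h=t-1$ and $k=k_2=2^{1+(t-3)(t-4)/2}$. Given a graph on $N$ vertices, divide its vertices into $k$ groups of size at most $\lceil N/k\rceil$. Let $M=3^{\lceil N/k\rceil}$, so that one coordinate describes a coloring of one group.

Take the system of rank 2 from Lemma 6, and add a binary summed root. The number of monochromatic edges is a sum of functions of two coordinates. It therefore agrees with a separable form $R$ on the zeros of $\Pi$. For $\rho^2>2\max|R|$, every minimizer of $F=\rho^2\Pi+R$ is a zero of $\Pi$ and describes an optimal coloring.

Let the summed variables take the values $\pm1$. To each form owned by $v$, assign a different product of $v$ with a subset of its proper ancestors. There are enough such products, and over the whole tree they are orthonormal and have mean zero. Apply Lemma 5. Each factor involves one query variable and some of its ancestors, so we have a pseudo tree of height $h+1=t$.

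There are at most $2^{h^2}$ systems of rank $h$. Each function of two coordinates is represented within one of them. Thus each multiplier $\rho$ in Lemma 6 can be chosen with $O(h+k\log M)$ bits, and at most $h$ such multipliers accumulate. It follows that the network has length, and can be built in time,
$$2^{O(h^2)}M^2(N\log M)^{O(1)}.$$

For fixed $t$ this is $9^{N/k}N^{O(1)}$. If $\gamma k/2\ge1$, an $O(I^{\gamma k/2})$ algorithm would decide 3-colorability in time $3^{\gamma N}N^{O(1)}$. Choose $\gamma$ with $3^\gamma<2^{\delta_0}$.

For NP-hardness, take the least $t\ge4$ with $k\ge N$. Then $M=3$, $t=O(\sqrt{\log N})$, and the reduction is polynomial. The network has at least $N$ variables, so $t=O(\sqrt{\log I})$. □

The NP-hardness threshold has the right order under ETH. By Corollary 1, treedepth $o(\sqrt{\log I})$ allows time $2^{I^{o(1)}}$.

### 4.3 One summed variable

We next show that one square can synchronize $k$ digits across a forest whose trees have only $2^{k-1}$ nodes each.

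In a *binomial tree*, the root has order $k$, and each node of order $j$ has one child of each order $1,\dots,j-1$. Take $m$ disjoint copies of this tree. Give each node $a$ a query variable $\theta_a\in\{0,\dots,d-1\}$. An instantiation is *synchronized* if nodes of equal order have equal values.

**Lemma 7** *There are a separable form $U$ and a sum $V$ of integer tables on the nodes and edges of this forest such that $V-U^2\ge0$, with equality exactly on the synchronized instantiations. All entries have $O(k\log d+\log m)$ bits.*

Proof: Let $N_i$ count the nodes of order $i$. Then $N_k=m$, and $N_i=m2^{k-1-i}$ for $i<k$. Put $s_i=(16d)^{-i}$. For a node $a$ of order $i$, put $y_a=s_i\theta_a$ and $w_a=1/N_i$. Let $\bar y_i$ be the mean of $y_a$ over the nodes of order $i$. Define, initially with rational coefficients,
$$U=\sum_aw_ay_a=\sum_i\bar y_i,\qquad V=\sum_aw_ay_a^2+2\sum_a\sum_{b\text{ child of }a}w_ay_ay_b.$$
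Write $e_b=y_b-\bar y_i$ for $b$ of order $i$. Every node has exactly one child of each lower order, so
$$V-U^2=\sum_bw_be_b^2+2\sum_a\sum_{b\text{ child of }a}w_ay_ae_b.\tag{1}$$

The values at order $i$ are multiples of $s_i$. Summing over nodes of that order gives
$$\sum_bw_be_b^2=\tfrac12\sum_{b,b'}w_bw_{b'}(y_b-y_{b'})^2\ge\tfrac{s_i}{2}\sum_{b,b'}w_bw_{b'}|y_b-y_{b'}|\ge\tfrac{s_i}{2}\sum_bw_b|e_b|.$$

If $b$ has order $i$ and its parent $a$ has order $j$, then $w_a\le2^{j-i}w_b$ and $y_a\le ds_j$. Hence
$$|2w_ay_ae_b|\le2d\,(8d)^{-(j-i)}s_iw_b|e_b|\le\tfrac{s_i}{4}w_b|e_b|.$$

Each node has at most one parent. So (1) is nonnegative, and it is zero exactly when all $e_b$ vanish. To obtain integers, multiply $U$ by $m2^k(16d)^k$ and $V$ by the square of this number. □

**Theorem 5** *Assume SETH. Fix $K\ge2$, $d=2^b$ with $b\ge2$, and $0<\varepsilon\le1$. The MPE of $\Phi$ cannot be found in time $O(I^{(K-1)b-\varepsilon})$, even when $\Sigma$ is one variable with $K$ states and the query variables have at most $d$ states and induce a forest.*

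Proof: Take a $q$-CNF formula with $N$ variables and $m_0=N^{O(1)}$ clauses. Pad it so that $N=(K-1)kb$. Divide the variables into $K-1$ groups, each consisting of $k$ digits of $b$ bits. For group $r$, take a forest of $q2^qm_0$ binomial trees, with $U_r$ and $V_r$ from Lemma 7. Synchronized instantiations correspond to truth assignments.

For each clause, and each assignment $\pi$ to its variables that satisfies it, add a binary query variable $y$. For each variable of the clause, choose an unused tree of the appropriate group, and join $y$ to a node that holds the relevant digit. The graph remains a forest. Add the cost
$$y\cdot(\text{number of the chosen bits that disagree with }\pi)-y.$$
This is a sum of tables on nodes and edges. Let $R$ be the total of these costs. On a synchronized instantiation, minimizing $R$ over the new variables gives minus the number of satisfied clauses.

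For $1\le r<K$, let $\chi_r$ equal $K$ on the first $r$ states of the summed variable, $-rK$ on state $r+1$, and zero elsewhere. These functions are orthogonal, have mean zero, and have $\nu_r=Kr(r+1)$. For an integer $\rho>\max|R|$, put
$$F=R+\rho^2\sum_r\nu_r(V_r-U_r^2).$$
An unsynchronized instantiation has $F>0$, whereas the minimum is at most zero. So every minimizer is synchronized and satisfies as many clauses as possible.

Lemma 5 gives a network of the required kind with
$$I=2^kN^{O(1)}=2^{N/((K-1)b)}N^{O(1)}.$$
The supposed algorithm would solve $q$-SAT in time $2^{(1-\varepsilon/((K-1)b))N}N^{O(1)}$ for every fixed $q$. This contradicts SETH. □

Replacing each $d$-state variable by $b$ bits gives binary query variables of treewidth at most $2b-1$. Thus, under SETH and for fixed $w\ge3$, the best exponent for binary query variables of treewidth $w$ and one $K$-state summed variable is $\Theta(Kw)$. Ordinary MPE on such a graph needs only $2^{O(w)}n$ operations.

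## 5 Related work

De Campos [4] proved NP-hardness for naive Bayes networks with an unbounded class variable, and for trees with a bounded number of states per variable. He also gave a fully polynomial approximation scheme for bounded treewidth and bounded numbers of states. Our bounds concern exact solutions and are consistent with that scheme. Bauer and Nakajima [14] treat global terms whose statistics take polynomially many values. The log values used here can take exponentially many.

The convexity in Lemma 1 also underlies the variational treatment of Liu and Ihler [15]. Maximizing a convex function by listing extreme points is the method of Onn and Rothblum [16], and of Nikolova et al. [17] for stochastic shortest paths. Running dynamic programs with unions and Minkowski sums is the polytope propagation of Pachter and Sturmfels [18].

For $K=2$, bounds of the kind in Lemmas 3 and 4 go back to Gusfield [19]; see also Hrubeš and Yehudayoff [20]. Gajjar and Radhakrishnan [21] study shortest paths with several parameters, and report an $n^{O(w)}$ bound for one parameter and treewidth $w$. The digit-by-digit recursion in Lemma 7 is in the spirit of the parametric constructions of Carstensen [22] and of Mulmuley and Shah [23]. Those constructions bound the number of extreme solutions, whereas Theorem 5 bounds the time of every algorithm, under SETH.

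## 6 Conclusion

The rule that sums must precede maximizations can be dropped, at a cost governed by the summed variables on a single branch of the pseudo tree. When they have boundedly many joint states, the first explanation takes time polynomial in the search size and later explanations are cheap. Under ETH, nesting makes the exponent grow as $2^{t^2/2\pm O(t)}$ on binary networks of treedepth $t$. Under SETH, even one summed variable makes the exponent proportional to the treewidth of the query variables. The lower-order terms in these exponents remain open.
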